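# ONE-POINT PROTOCOLS ON THE SPHERE: THE PRICE OF DROPPING THE AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaged local Riemannian stochastic gradient descent carries at least two points between communication rounds. We ask whether one would suffice. We allow every isometry-equivariant protocol on $S^d$, $d\ge2$, that carries one point and unlimited invariant memory, with unrestricted computation and messages inside a round. Clients share a smooth positive density that is symmetric about a nondegenerate target, and each round supplies a fixed number $b$ of observations. We identify the exact optimal asymptotic risk from a warm start as the value of a deterministic control problem. For intrinsic means and leading principal directions with nonscalar Hessian, no such protocol is efficient, and the smallest efficiency gap is $\Theta(1/b)$. For principal directions of nearly uniform Bingham data, the optimal risk is close to the squared length of a gradient-flow curve, whereas averaging attains its squared chord. In the Wald norm, the ratio can approach $d$ for every fixed $b$. Either a second point or suitably growing intervals closes the gap.

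## 1 INTRODUCTION

A Euclidean sample mean can be updated from its current value and a counter. Efficient recursive estimators on manifolds store more. Tripuraneni et al. (2018) extend the averaging of Ruppert (1988) and Polyak & Juditsky (1992) by maintaining an iterate and a second, averaged point. Anonymous (2026) proves a central limit theorem for this construction when clients take local steps through the RFedAGS recursion of Huang et al. (2026), with constant or growing communication intervals. We study how far that memory requirement can be reduced.

Familiar one-point recursions include inductive means (Sturm, 2003; Arnaudon et al., 2012) and Oja's rule (Oja, 1982). The closest results on their statistical cost concern step-size schedules. For least squares, Ge et al. (2019) show that polynomial decay makes the last iterate suboptimal and that geometric decay loses at most a logarithm. Pan et al. (2022) adapt the schedule to the Hessian spectrum. These analyses do not cover nonlinear updates, data-dependent gains or preconditioners computed within a batch. Memory lower bounds such as Sharan et al. (2019) count bits in high dimension and do not separate one stored point from two.

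A lower bound needs some restriction, because one real number can encode an entire sample. We require only that the protocol commute with isometries, as intrinsic algorithms do. Its updates may be discontinuous and randomized, and it may remember every rotation-invariant quantity it has observed. It may therefore leave the target to gather information, jump back, or choose its final steps adaptively.

The main step conditions on everything the protocol can remember and reads its trajectory backward from the last round. Near the target, this record is asymptotically uninformative about the error. A long final jump cannot land accurately, and the remaining trajectories converge to solutions of a matrix control problem. Its value is the exact optimal risk. To our knowledge, no lower bound was previously available for this class.

Sections 2 and 3 give the model, the exact bound and its dependence on the communication interval. Section 4 evaluates the bound for principal directions. Proofs are in the appendix.

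## 2 METHODOLOGY

### 2.1 THE TARGET AND ITS INFLUENCE FUNCTION

Fix $d\ge2$. In each of $T$ rounds, each of $K$ clients draws $E$ independent observations from a density $p$ on $S^d\subset\mathbb R^{d+1}$. The round's batch $\mathbf Y_m$ has size $b=KE$, and $N=bT$. A bar denotes a batch mean.

The objective $f$ is the expectation of one of two losses:

- $\frac12\operatorname{dist}^2(x,y)$, for an intrinsic mean;
- $-\frac12(x^\top y)^2$, for a leading principal direction.

The negative Riemannian gradient $g(x,y)$ of either loss is bounded and equivariant. Choose coordinates $y=(y_0,\dots,y_d)$ with target $x_\star=(1,0,\dots,0)$. Let $\pi$ project onto the last $d$ coordinates, and put $J=\operatorname{diag}(1,-I_d)$.

**Assumption 2.1.** The density $p$ is smooth and positive, $p(Jy)=p(y)$, and $H=\nabla^2f(x_\star)\succ0$.

The symmetry gives $\nabla f(x_\star)=0$, and $f$ is smooth because $p$ is. Write $g(y)=g(x_\star,y)\in\mathbb R^d$ and
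$$S=\mathbb E[gg^\top]\succ0,\qquad h_\star=H^{-1}g,\qquad \Sigma=H^{-1}SH^{-1}.$$
For constant intervals and under its localization assumptions, the recursive average of Anonymous (2026, Theorem C.10) has limiting covariance $\Sigma$ at scale $\sqrt N$.

For $\theta\perp x_\star$, let $\mathsf O_\theta=\exp(\theta x_\star^\top-x_\star\theta^\top)$. Define the score $s(y)=\nabla_\theta\log p(\mathsf O_\theta^{-1}y)|_{\theta=0}$, and let $\mathbf s$ be its sum over a batch. Rotating the density rotates the objective, so differentiation gives
$$\mathbb E[gs^\top]=H,\qquad \mathbb E[\bar h_\star\mathbf s^\top]=I.\tag{1}$$

### 2.2 ONE-POINT PROTOCOLS

**Definition 2.2.** A *one-point protocol* has state $(x_m,\zeta_m)\in S^d\times\mathcal Z$, where $\mathcal Z$ is any standard Borel space. A Markov kernel draws the new state given $(x_{m-1},\zeta_{m-1},\mathbf Y_m)$. For every $\mathsf O\in O(d+1)$, replacing the input by $(\mathsf Ox_{m-1},\zeta_{m-1},\mathsf O\mathbf Y_m)$ must change the output law to that of $(\mathsf Ox_m,\zeta_m)$. The estimate is $x_T$.

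The kernels may depend on $m$, $T$ and $p$. The memory $\zeta_0$ is deterministic, and the start $x_0\ne\pm x_\star$ is fixed as $T$ grows. A *warm start* lies in a sufficiently small cap about $x_\star$, determined by $p$ and the loss.

Within a round, clients may take local steps and exchange Hessians or raw data. Between rounds, $\zeta_m$ may retain all losses, gradient norms and Hessian eigenvalues. The synchronized RFedAGS iterate with exponential maps and parallel transport is an example. An averaged point or a momentum vector is not invariant and cannot be stored in $\zeta_m$.

### 2.3 RISK AND EFFICIENCY GAP

Measure error by $\Delta(x)=\operatorname{sgn}(x^\top x_\star)\pi x$, with $\operatorname{sgn}0=1$. This agrees with $\operatorname{Log}_{x_\star}x$ to first order and does not charge for a wrong sign. Fix $Q\succ0$ and write $|v|_Q^2=v^\top Qv$. Call $h\in L^2(p;\mathbb R^d)$ *odd* if $h(Jy)=-h(y)$. For odd $h$, set
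$$e_T(h)=\sqrt N\Big\{\Delta(x_T)-\frac1N\sum_{i=1}^Nh(Y_i)\Big\},\qquad 
\mathcal R(h)=\lim_{R\to\infty}\liminf_{T\to\infty}\mathbb E\min\{|e_T(h)|_Q^2,R\}.$$
Thus $\mathcal R(0)$ is the asymptotic quadratic risk. We call $\mathcal R(h_\star)$ the *efficiency gap*, since nonparametric efficiency is equivalent to $e_T(h_\star)\to0$ in probability (van der Vaart, 1998, Lemma 25.23). All our upper bounds also hold with $\limsup$.

## 3 THEORETICAL RESULTS

### 3.1 FROM ARBITRARY PROTOCOLS TO A CONTROL PROBLEM

Let $O(d)$ act on the sphere by fixing $x_\star$. Let $\mathcal E_b$ be the space of square-integrable batch statistics $\psi:(S^d)^b\to\mathbb R^d$ with $\psi(U\mathbf y)=U\psi(\mathbf y)$ for all $U\in O(d)$. A *control* is an element $(\psi_t)$ of $L^2([0,1];\mathcal E_b)$. Its state and cost are
$$\dot A_t=-A_t\,\mathbb E[\psi_t\mathbf s^\top],\quad A_0=I,\qquad 
\mathcal J_h(\psi,t_1)=b\int_0^{t_1}\mathbb E|A_t\psi_t-\bar h|_Q^2\,dt.\tag{2}$$
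Define
$$\mathcal V_{b,\delta}(h)=\inf\{\mathcal J_h(\psi,t_1):t_1\le1,\ \|A_{t_1}\|\le\delta\},\qquad 
\mathcal V_b(h)=\lim_{\delta\downarrow0}\mathcal V_{b,\delta}(h).$$

**Theorem 3.1** (Exact one-point bound). *Under Assumption 2.1, for fixed $b$, every one-point protocol satisfies $\mathcal R(h)\ge\mathcal V_b(h)$ for every odd $h$. From a warm start,*
$$\inf_{\text{one-point protocols}}\mathcal R(0)=\mathcal V_b(0).$$

Time in (2) runs backward from the last round. The statistic $\psi_t$ is the rescaled step, and $A_t$ is the sensitivity of the output to the point held at that time. The terminal constraint says that the start must be forgotten. The proof is in Sections A–C.

### 3.2 FIXED AND GROWING INTERVALS

**Theorem 3.2** (Efficiency gap). *Let Assumption 2.1 hold, with a warm start. If $H$ is not a multiple of the identity, there are $c,C>0$, depending only on $p$, $Q$ and the loss, such that for every $b\ge1$,*
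$$\frac cb\le\inf_{\text{one-point protocols}}\mathcal R(h_\star)\le\frac Cb.$$
*The lower bound holds from every start $x_0\ne\pm x_\star$. If $H$ is a multiple of the identity, the infimum is zero.*

For intrinsic means, write $\operatorname{Log}_{x_\star}Y=ru$ with $|u|=1$. Then
$$H=\mathbb E[r\cot r]\,I+\mathbb E[(1-r\cot r)uu^\top].$$
In Euclidean space the corresponding Hessian is $I$. On the sphere, any anisotropy in the second term rules out efficiency, however concentrated the density is. The proof is in Section D.

**Proposition 3.3** (Two remedies). *Let Assumption 2.1 hold, with a warm start.*

*(i) For fixed $b$, equivariant protocols carrying two points make $\mathcal R(h_\star)$ arbitrarily small.*

*(ii) Let round $m$ supply $b_m$ observations, with $b_m\to\infty$ and $\sum_m\{b_m/(b_1+\dots+b_m)\}^2<\infty$. Put $N=\sum_{m\le T}b_m$. Then a one-point protocol has $e_T(h_\star)\to0$ in probability.*

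Part (i) is Polyak–Ruppert averaging. Part (ii) covers logarithmic and power intervals and uses a Newton step in place of RFedAGS. It follows the ideas of efficient adaptive gains (Fabian, 1973) and growing batches (Frostig et al., 2015). We prove both in Section E to show that the lower bound needs both the memory restriction and the restriction on intervals.

## 4 PRINCIPAL-DIRECTION APPLICATION

The curve $u\mapsto Q^{1/2}H^{-1}e^{-uH}S^{1/2}$, $u\ge0$, has squared Frobenius chord $\operatorname{tr}(Q\Sigma)$, which is the risk of averaging. Its length is
$$\mathcal L=\int_0^\infty\|Q^{1/2}e^{-uH}S^{1/2}\|_F\,du.$$

**Theorem 4.1** (Length against chord). *Take the principal-direction loss, diagonal $Q$, and the Bingham density $p(y)\propto\exp(-\sum_{j=1}^d\lambda_jy_j^2)$ with $0<\lambda_j\le\epsilon$. Assumption 2.1 holds, and*
$$e^{-(b+1)\epsilon}\mathcal L^2\le\mathcal V_b(0)\le\mathcal L^2\le d\operatorname{tr}(Q\Sigma).\tag{3}$$
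*For every fixed $b$:*

*(i) If $\lambda_j=\epsilon^j$ and $Q=\Sigma^{-1}$, then $\mathcal V_b(0)/\operatorname{tr}(Q\Sigma)\to d$ as $\epsilon\to0$.*

*(ii) If $\lambda_j=b^{-1}\sqrt{j/d}$ and $Q=I$, then $\mathcal V_b(0)\ge c\log d\,\operatorname{tr}\Sigma$ for an absolute constant $c>0$.*

In case (i), the limiting Wald statistic of the average has mean $d$. For every one-point protocol, the same quadratic form has asymptotic mean at least $(1-o(1))d^2$ as $\epsilon\to0$. This is the risk of estimating each coordinate from its own $N/d$ observations.

Widely separated eigenvalues are also the device used by Gupta et al. (2021) to produce long gradient flows. The point of (3) is that such a length bounds the statistical risk of every one-point protocol. The proof is in Section F.

## 5 CONCLUDING REMARKS

At a fixed communication interval, the second point of the recursive average cannot in general be removed, even with unlimited invariant memory and unrestricted messages. At a fixed distribution with nonscalar Hessian, the cost of removing it has order $1/(KE)$. For principal directions in the Wald norm, it can approach a factor $d$.

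The lower bounds concern spheres, identical clients and densities satisfying Assumption 2.1. Without the symmetry, the invariant record can carry first-order information about the error, and we do not determine the exact risk. We also leave open whether the ratio can be unbounded for intrinsic means.

# APPENDIX

Constants may change between lines and never depend on $T$. In Sections A–C they may depend on $b$.

## A A NORMAL FORM FOR ONE ROUND

By Minkowski's inequality, $\sqrt{\mathcal R(h)}$ and $\sqrt{\mathcal V_b(h)}$ are $1$-Lipschitz in the norm $(\mathbb E|h|_Q^2)^{1/2}$. For the lower bound we may therefore assume that $h$ is smooth and odd. We may also assume $x_m^\top x_{m-1}\ge0$, by flipping the stored point when necessary and recording its sign in $\zeta_m$.

At round $m$, draw an independent uniform orthonormal frame $U_m$ of $T_{x_{m-1}}S^d$. Then $(x_{m-1},U_m)$ is an orthogonal matrix mapping $x_\star$ to $x_{m-1}$. Let
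$$W_m=(x_{m-1},U_m)^{-1}\mathbf Y_m.$$
By equivariance, we can run the kernel on $(x_\star,\zeta_{m-1},W_m)$ and rotate its output back. Hence
$$x_m=\sqrt{1-|a_m|^2}\,x_{m-1}+U_ma_m,\tag{4}$$
where $a_m\in\mathbb R^d$ is a function of $W_1,\dots,W_m$ and an independent seed $\omega$. Call $(\omega,W_1,\dots,W_T)$ the *record*.

Given the past with $x_{m-1}=x$, the pair $(U_m,W_m)$ has density $\prod_ip((x,U)w_i)$ with respect to uniform measure. Factor it as $P(x,w)\,q(U\mid x,w)$. The conditional density $q$ is bounded above and away from zero. Put
$$\nu(dw)=P(x_\star,w)\,dw,\qquad \ell(x,w)=P(x,w)/P(x_\star,w).$$
Write $\mathbb E_{x,w}$ for expectation under $q(\cdot\mid x,w)$, with $\mathbf Y=(x,U)w$.

**Lemma A.1** (Conditional moments). *Let $z=\pi x$. Everywhere, $|\mathbb E_{x,w}\pi Ua|\le C|a||z|$. Near $x_\star$, uniformly in $w$,*
$$\begin{aligned}
\mathbb E_{x,w}\pi Ua&=-B(w,a)z+O(|a||z|^2),\qquad B(w,a)=\mathbb E_{x_\star,w}[Ua\,\mathbf s^\top],\\
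\mathbb E_{x,w}\bar h&=F(w)z+O(|z|^2),\\
\log\ell(x,w)&=z^\top D(w)z+O(|z|^3).
\end{aligned}$$
*Here $F,D$ are continuous, $D$ is symmetric, and $\int F\,d\nu=\int D\,d\nu=0$. Moreover, $\mathbb E_{x_\star,w}[Uaa^\top U^\top]\succeq c|a|^2I$.*

*Proof.* All quantities are smooth in $(x,w)$. The substitution $(x,U)\mapsto(Jx,JU)$ preserves the density and negates $\pi Ua$ and $\bar h$. Thus $\ell$ is even in $z$, and the two conditional means vanish at $\pm x_\star$. This gives the global bound and the form of the expansions.

At $x=\mathsf O_\theta x_\star$, write frames as $\mathsf O_\theta U$. Then $z=\theta+O(|\theta|^3)$ and $\pi\mathsf O_\theta Ua=Ua+O(|a||\theta|^2)$, while the density is multiplied by $1-\mathbf s^\top\theta+O(|\theta|^2)$. This identifies $B$.

Expanding $\int\ell\,d\nu=1$ and $\int(\mathbb E_{x,w}\bar h)\ell\,d\nu=\mathbb Eh=0$ gives the two zero integrals. The last assertion follows from the lower bound on $q$. □

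Write $z_m=\pi x_m$ and $\varepsilon_m=\pi U_ma_m-\mathbb E_{x_{m-1},W_m}\pi Ua_m$. Then $|\varepsilon_m|\le2|a_m|$, and (4) gives
$$|z_m-z_{m-1}-\varepsilon_m|\le C|a_m||z_{m-1}|.\tag{5}$$

Let $\mathcal G_\sigma$ be generated by the whole record and $U_1,\dots,U_\sigma$. Given these variables, let $\mathbb Q_\sigma$ continue (4) by drawing each $U_m$ from $q(\cdot\mid x_{m-1},W_m)$, with the record held fixed. By the density factorization, the true conditional law given $\mathcal G_\sigma$ is proportional to
$$\Lambda_\sigma\,d\mathbb Q_\sigma,\qquad \Lambda_\sigma=\prod_{m>\sigma}\ell(x_{m-1},W_m).\tag{6}$$
This remains true when $\sigma$ is any function of the record. It need not be a stopping time.

The substitution $(x,U,w)\mapsto(-x,-U,-w)$ preserves the data and (4), and it preserves $\Delta$ near the poles. Every argument below near $x_\star$ therefore applies near $-x_\star$, with $-W_m$ in place of $W_m$. We write out the first case.

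## B PROOF OF THE LOWER BOUND

### B.1 TERMINAL STRETCHES

A *stretch* is an interval $(\sigma,T]$. Its *energy* is $T\sum_{m>\sigma}|a_m|^2$. Put $\varrho=(\log T)^2/\sqrt T$.

The path is *regular* on a stretch if, for all $\sigma\le i<j\le T$,
$$\Big|\sum_{i<m\le j}\varepsilon_m\Big|\le\log T\,\Big(T^{-2}+\sum_{i<m\le j}|a_m|^2\Big)^{1/2}.$$
The record is *balanced* on it if, for the same $i,j$,
$$\Big|\sum_{i<m\le j}\Big\{\varphi(W_m)-\int\varphi\,d\nu\Big\}\Big|\le\sqrt T\log T.$$
Here $\varphi$ ranges over the entries of $D$ and $F$ and the first $T$ members of a fixed dense sequence in the unit ball of $C((S^d)^b)$.

**Lemma B.1** (Typical paths). *With probability $1-o(1)$, the path is regular on $(0,T]$, and the record is balanced on every stretch during which $|x_{m-1}-x_\star|\le\varrho$. Under $\mathbb Q_\sigma$, the path is regular on $(\sigma,T]$ with probability $1-o(1)$, uniformly in the conditioning.*

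*Proof.* Under the true law, $\varepsilon_m$ is centered given the past, $\omega$ and $W_m$, and these determine $a_m$. It is also a martingale difference under $\mathbb Q_\sigma$. For each coordinate $k$ and each interval, Hoeffding's exponential supermartingale gives
$$\mathbb P\Big(\Big|\sum\varepsilon_{m,k}\Big|\ge y,\ \sum|a_m|^2\le v\Big)\le2e^{-y^2/(8v)}.$$
A union bound over intervals and dyadic $v\in[T^{-2},2T]$ proves regularity under both laws.

For balance, apply Azuma's inequality and a union bound to $\varphi(W_m)$ minus its conditional mean given the past. When $|x_{m-1}-x_\star|\le\varrho$, that mean is $\int\varphi\,d\nu+O(\varrho^2)$, and $T\varrho^2=o(\sqrt T)$. □

**Lemma B.2** (The record is locally uninformative). *Fix $L$. For large $T$, every stretch of energy at most $L$ satisfies*
$$\max_{\sigma\le m\le T}|z_m|\le C_L\Big\{\min(|z_\sigma|,|z_T|)+\max_{\sigma\le i<j\le T}\Big|\sum_{i<m\le j}\varepsilon_m\Big|\Big\}.\tag{7}$$
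*If also $|x_\sigma-x_\star|\le\varrho$, the record is balanced and the path is regular on the stretch, then uniformly*
$$\log\Lambda_\sigma=o(1),\qquad \sum_{m>\sigma}\mathbb E_{x_{m-1},W_m}\bar h=o(\sqrt T).\tag{8}$$

*Proof.* We have $\sum|a_m|\le\sqrt L$ and $\max|a_m|\le\sqrt{L/T}$. Sum (5) and apply the discrete Grönwall inequality, forward and backward, to obtain (7). In the backward direction, the term containing the current point is absorbed because $C|a_m|\le1/2$.

Under the additional conditions, (7) keeps the path within $O(\varrho)$ of $x_\star$. Partition the indices $\sigma,\dots,T-1$ greedily into blocks $[i,j]$ with $\sum_{i<m\le j}|a_m|^2\le T^{-5/4}$. There are at most $LT^{1/4}+1$ blocks. By regularity and (5), $z_m$ varies by $O(\varrho T^{-1/8})$ within each.

Freeze $z_m$ on each block and use balance. This gives
$$\Big|\sum_{m>\sigma}F(W_m)z_{m-1}\Big|\le C\varrho\,(T^{3/4}\log T+T^{7/8})=o(\sqrt T),$$
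$$\Big|\sum_{m>\sigma}z_{m-1}^\top D(W_m)z_{m-1}\Big|\le C\varrho^2(T^{3/4}\log T+T^{7/8})=o(1).$$
The remainders in Lemma A.1 contribute $O(T\varrho^2)$ and $O(T\varrho^3)$, respectively. □

Suppose that the energy, balance and starting-point conditions hold. They are $\mathcal G_\sigma$-measurable. Lemmas B.1 and B.2 show that the normalizer in (6) is at least $1-o(1)$. Hence, for $X\ge0$,
$$\mathbb E[X\mathbf 1\{\text{regular on }(\sigma,T]\}\mid\mathcal G_\sigma]\le(1+o(1))\,\mathbb E_{\mathbb Q_\sigma}X.\tag{9}$$

### B.2 A LONG JUMP CANNOT LAND ACCURATELY

Let $\sigma_L$ be the smallest $\sigma\ge0$ whose stretch has energy at most $L$. It is a function of the record.

**Lemma B.3.** *For fixed $L,R_0$ and every $L'\ge1$,*
$$\limsup_T\mathbb P\big(\sqrt T|z_T|\le R_0,\ \sigma_L\ge1,\ T|a_{\sigma_L}|^2>L'\big)\le C_{L,R_0}(L')^{-(d-1)/2}.$$

*Proof.* Write $\sigma=\sigma_L$. Outside the exceptional event of Lemma B.1, the bound on $z_T$ and (7) put $x_\sigma,\dots,x_T$ within $\varrho/2$ of one pole, say $x_\star$. The record is then balanced on $(\sigma,T]$.

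Condition on $\mathcal G_{\sigma-1}$. Under $\mathbb Q_{\sigma-1}$, the law of $x_\sigma$ is comparable to uniform measure on a round $(d-1)$-sphere of radius $|a_\sigma|$. We need only consider conditioning values for which the record is balanced on $(\sigma,T]$ and this sphere comes within $\varrho/2$ of $x_\star$. The event $\mathcal N=\{|x_\sigma-x_\star|\le\varrho\}$ then satisfies
$$\mathbb Q_{\sigma-1}(\mathcal N)\ge c\min(1,\varrho/|a_\sigma|)^{d-1}.$$

By (7) and the maximal Azuma inequality,
$$\mathbb Q_\sigma(\sqrt T|z_T|\le R_0)\le C\exp(-cT|z_\sigma|^2).$$
Every ball of radius $r$ has mass at most $C(r/|a_\sigma|)^{d-1}$ under the law of $x_\sigma$. Summing over shells of width $T^{-1/2}$ gives
$$\mathbb Q_{\sigma-1}(\mathcal N,\ \sqrt T|z_T|\le R_0)\le C(\sqrt T|a_\sigma|)^{-(d-1)}.$$

In (6), the factor $\ell(x_{\sigma-1},W_\sigma)$ is constant. By (8), the remaining weight is $1+o(1)$ on regular paths in $\mathcal N$, and these carry a fraction $1-o(1)$ of $\mathbb Q_{\sigma-1}(\mathcal N)$. The true conditional probability of a regular path in $\mathcal N$ with $\sqrt T|z_T|\le R_0$ is therefore at most
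$$C\min\{\sqrt T|a_\sigma|,(\log T)^2\}^{-(d-1)}.$$
Integrate over $\{T|a_\sigma|^2>L'\}$ and add the two poles. □

### B.3 THE LIMITING COST

For a fixed record, set $\Phi_T=I$ and $\Phi_{m-1}=\Phi_m\{I-B(W_m,a_m)\}$. Define
$$\Gamma(A,w,a)=\mathbb E_{x_\star,w}|AUa-\bar h|_Q^2,\qquad 
V_T=\frac bT\sum_{m>\sigma}\Gamma(\Phi_m,W_m,Ta_m).$$

**Lemma B.4.** *Fix $\delta\in(0,1)$ and $L<L''$. Uniformly over balanced stretches with energy in $(L,L'']$,*
$$V_T\ge\min\{\mathcal V_{b,\delta}(h),\ c\delta^2L-C\}-o(1),$$
*where $c,C>0$ do not depend on $\delta,L,L''$.*

*Proof.* It suffices to extract, from any sequence of such stretches, a subsequence satisfying the bound. Put $t_m=(T-m)/T$ and assume $(T-\sigma)/T\to t^*$. Balance gives the weak convergence
$$\frac1T\sum_{m>\sigma}\delta_{(t_m,W_m)}\to\mathbf 1_{[0,t^*]}\,dt\otimes\nu.$$
The vector measures $\sum a_m\delta_{(t_m,W_m)}$ have total variation at most $\sqrt{L''}$. By Cauchy–Schwarz and the energy bound, a subsequential limit has the form $\phi_t(w)\,dt\,\nu(dw)$ with $\phi\in L^2$.

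Over an interval containing $k$ rounds, $\sum|a_m|\le\sqrt{L''k/T}$. The interpolated matrices $\Phi_m$ are thus bounded and equicontinuous. Along a further subsequence they converge uniformly to the solution of
$$A_t=I-\int_0^tA_u\int B(w,\phi_u(w))\,\nu(dw)\,du.$$

Suppose first that $\min_{t\le t^*}\|A_t\|>\delta$. Lemma A.1 then gives $\Gamma(\Phi_m,w,a)\ge c\delta^2|a|^2-C$ for large $T$, so $V_T\ge c\delta^2L-C$.

Otherwise choose $t_1\le t^*$ with $\|A_{t_1}\|\le\delta$. The function $\Gamma$ is a convex quadratic in $a$ with continuous coefficients. Bound it below by its tangent at a continuous function of $(t,w)$, pass to the limit, and let that function tend to $\phi$ in $L^2$. This yields
$$\liminf V_T\ge b\int_0^{t_1}\mathbb E|A_tU\phi_t(W)-\bar h(\mathbf Y)|_Q^2\,dt,$$
where $U$ is uniform on $O(d)$, independent of $\mathbf Y$, and $W=U^{-1}\mathbf Y$.

The statistic $\psi_t(\mathbf Y)=\mathbb E[U\phi_t(W)\mid\mathbf Y]$ belongs to $\mathcal E_b$. It satisfies $\mathbb E[\psi_t\mathbf s^\top]=\int B(w,\phi_t(w))\,d\nu$, so $A$ is its state in (2). By Jensen's inequality, the last display is at least $\mathcal J_h(\psi,t_1)\ge\mathcal V_{b,\delta}(h)$. □

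*Proof of the lower bound in Theorem 3.1.* Assume $\mathcal R(h)<\infty$. Choose $T_k\to\infty$ with $\mathbb E\min(|e_{T_k}(h)|_Q^2,k)\le\mathcal R(h)+1/k$, and work along this subsequence. Then $e_T(h)$ is tight, and hence so is $\sqrt Tz_T$.

**Step 1: a good conditioning event.** Fix $\delta,L$ and $\epsilon\in(0,1/2)$. Choose $R_0$ with $\mathbb P(\sqrt T|z_T|>R_0)\le\epsilon$. Then choose $L'$ so that the bound in Lemma B.3 is at most $\epsilon$. Since $z_0\ne0$, (7) rules out $\sigma_L=0$ on regular paths with $\sqrt T|z_T|\le R_0$.

Put $\sigma=\sigma_L-1$. Let $\mathcal B$ be the $\mathcal G_\sigma$-measurable event that:

- $\sigma\ge0$ and $(\sigma,T]$ has energy in $(L,L+L']$;
- $x_\sigma$ is within $\varrho$ of a pole;
- the record is balanced on $(\sigma,T]$ for that pole.

Lemmas B.1–B.3 give $\mathbb P(\mathcal B)\ge1-2\epsilon-o(1)$.

**Step 2: conditional variance.** On $\mathcal B$, Lemma A.1 and (4) give
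$$z_m=\{I-B(W_m,a_m)\}z_{m-1}+\varepsilon_m+O(|a_m||z_{m-1}|^2+|a_m|^2|z_{m-1}|).$$
On regular paths the remainders sum to $O(\varrho^2)$. Together with (8), this shows that $e_T(h)=v+Z+o(1)$, where $v$ is $\mathcal G_\sigma$-measurable and
$$Z=\sqrt{bT}\sum_{m>\sigma}\Big[\Phi_m\varepsilon_m-\frac1T\{\bar h(\mathbf Y_m)-\mathbb E_{x_{m-1},W_m}\bar h\}\Big].$$
Under $\mathbb Q_\sigma$, this is a martingale sum with increments bounded by $C\sqrt T(|a_m|+1/T)$. Its fourth moment is therefore bounded. The conditional covariances are Lipschitz in $x_{m-1}$, and the path stays within $O(\varrho)$ of the pole with probability $1-o(1)$. Hence $\mathbb E_{\mathbb Q_\sigma}|Z|_Q^2=V_T+o(1)$.

**Step 3: truncation.** For large $R$, uniformly in $v$,
$$\mathbb E_{\mathbb Q_\sigma}\min(|v+Z|_Q^2,R)\ge\mathbb E_{\mathbb Q_\sigma}|Z|_Q^2-CR^{-1/2}.$$
For $|v|_Q\le R^{1/8}$, this follows from $\min(X,R)\ge X-X^2/R$. For larger $v$, Chebyshev's inequality makes the left side at least $cR^{1/4}$.

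Apply (9) to $X=(R-|e_T(h)|_Q^2)_+$ and integrate over $\mathcal B$. Irregular paths contribute $o(1)$ for fixed $R$. Letting $T\to\infty$ and then $R\to\infty$, Lemma B.4 gives
$$\mathcal R(h)\ge(1-2\epsilon)\min\{\mathcal V_{b,\delta}(h),\ c\delta^2L-C\}.$$
Finally let $\epsilon\to0$, $L\to\infty$ and $\delta\to0$, in that order. □

## C ATTAINMENT

**Lemma C.1** (Local stability). *Let $\tau_m=\tau_0+b_1+\dots+b_m$, $\gamma_m=b_m/\tau_m$, and $x_m=\operatorname{Exp}_{x_{m-1}}(\gamma_mv_m)$ with $v_m$ uniformly bounded. Suppose that, while $x_{m-1}$ is in the cap $\{|z|<r\}$ about $x_\star$, with $r\le1/2$, the conditional moments satisfy*
$$z_{m-1}^\top\mathbb E\pi v_m\le-\tfrac78|z_{m-1}|^2,\qquad \mathbb E|v_m|^2\le C(|z_{m-1}|^2+1/b_m).$$
*Start in this cap with $|z_0|\le r/2$. If $\sum\gamma_m^2$ is small enough, the exit probability is at most $C\sum\gamma_m^2$, and*
$$\omega_m:=\mathbb E[|z_m|^2;\text{ no exit by }m]\le(\tau_0/\tau_m)^{3/2}+C/\tau_m.$$

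*Proof.* The function $|\pi x|^2$ has second derivative at most $2$ along unit-speed geodesics. Thus
$$|z_m|^2\le|z_{m-1}|^2+2\gamma_mz_{m-1}^\top\pi v_m+\gamma_m^2|v_m|^2.$$
Before exit, the middle term has nonpositive conditional mean and variance $O(\gamma_m^2)$. Doob's inequality gives the exit bound.

Taking expectations gives $\omega_m\le(1-\frac32\gamma_m)\omega_{m-1}+C\gamma_m^2/b_m$. Since $1-\frac32\gamma_m\le(\tau_{m-1}/\tau_m)^{3/2}$, we can multiply by $\tau_m^{3/2}$ and sum, using $\sum_{j\le m}b_j\tau_j^{-1/2}\le2\sqrt{\tau_m}$. □

**Lemma C.2** (Implementing a control). *If a control has $\|A_1\|\le\delta\le1/2$, then from a warm start some one-point protocol satisfies*
$$\sqrt{\mathcal R(h)}\le\sqrt{\mathcal J_h(\psi,1)/(1-\delta)}+C\sqrt\delta,$$
*with $C$ independent of the control and of $\delta$.*

*Proof.* Truncation in norm and mollification in time preserve equivariance, and they change the cost and $A_1$ arbitrarily little. We may therefore take $\psi$ bounded and continuous as a map into $L^2$.

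During the first $T_0=\lfloor\delta T\rfloor$ rounds, apply Lemma C.1 with $b_m=b$, $\tau_0=\log T$ and $v_m=\bar g(x_{m-1},\cdot)/\lambda_{\min}(H)$. Outside an event of probability $o(1)$, $z_{T_0}$ has mean square $O(1/(\delta T))$.

For the remaining $T'=T-T_0$ rounds, put $t_m=(T-m)/T'$ and move by the tangent vector
$$\frac1{T'}\,U\psi_{t_m}\big((x_{m-1},U)^{-1}\mathbf Y_m\big).$$
By equivariance, this does not depend on the frame $U$. Its mean is smooth in $x_{m-1}$ because $p$ is smooth, and it vanishes at both poles. Doob's and Grönwall's inequalities give $\max_{m\ge T_0}|z_m|=O_{\mathbb P}(T^{-1/2})$. Consequently
$$z_m=z_{m-1}+\frac1{T'}\big\{\psi_{t_m}(\mathbf Y_m)-\mathbb E[\psi_{t_m}\mathbf s^\top]z_{m-1}\big\}+r_m.\tag{10}$$
Here $r_m$ consists of a term $O(|z_{m-1}|^2/T+T^{-2})$ and a martingale difference. The latter has conditional variance $o(T^{-2})$ as $x_{m-1}\to x_\star$, by continuity of rotations in $L^2$.

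Solving (10) gives
$$z_T=A_1z_{T_0}+\frac1{T'}\sum_{m>T_0}A_{t_m}\psi_{t_m}(\mathbf Y_m)+o_{\mathbb P}(T^{-1/2}).\tag{11}$$
The summands are independent and centered. In $e_T(h)$, the first term and the values of $h$ from the first $T_0$ rounds each contribute $O(\sqrt\delta)$ in $L^2$. The remaining sum has limiting norm at most $\sqrt{\mathcal J_h(\psi,1)/(1-\delta)}+O(\delta)$. □

*Proof of attainment in Theorem 3.1.* When $h=0$, extending a control by zero after $t_1$ costs nothing. Apply Lemma C.2 and let $\delta\to0$. □

In particular, take $\psi_t=\dot u_t\bar g$ with $u_0=0$. By (1), $A_t=e^{-u_tH}$ and the integrand of $\mathcal J_0$ is $\dot u_t^2\|Q^{1/2}e^{-u_tH}S^{1/2}\|_F^2$. Traversing a long initial part of the curve in Section 4 at constant speed proves, for either loss,
$$\mathcal V_b(0)\le\mathcal L^2.\tag{12}$$

## D PROOF OF THE EFFICIENCY GAP

Constants in this section do not depend on $b$, and $\|\cdot\|_2$ is the norm in $L^2(p^{\otimes b})$. The next proof uses a change of measure in the style of Chapman & Robbins (1951).

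**Lemma D.1** (Distance from equivariant statistics). *If $H$ is not scalar, then $\|\psi-\bar h_\star\|_2\ge c/b$ for every $\psi\in\mathcal E_b$.*

*Proof.* Let $U$ rotate by the angle $b^{-1/2}$ in the plane of two eigenvectors of $H$ with different eigenvalues. Then $\|(H^{-1}U-UH^{-1})S\|\ge c/\sqrt b$.

Put $\xi=\psi-\bar h_\star$ and $\Xi=\sum_{i\le b}g(Y_i)$. Multiply the identity $\psi(U\mathbf Y)=U\psi(\mathbf Y)$ by $\Xi^\top$ and take expectations. Since $g$ is equivariant,
$$(H^{-1}U-UH^{-1})S=U\,\mathbb E[\xi(\mathbf Y)\Xi^\top]-\mathbb E[\xi(U\mathbf Y)\Xi^\top].$$
The first term has norm at most $C\sqrt b\|\xi\|_2$.

For the second, let $\Lambda=\prod_ip(UY_i)/p(Y_i)$. Each factor has mean one, is bounded away from zero, and equals $1+O(b^{-1/2})$. Hence $\mathbb E\Lambda^{-2}\le(1+C/b)^b\le C$. Also $\mathbb E[|\xi(U\mathbf Y)|^2\Lambda]=\|\xi\|_2^2$. Hölder's inequality bounds the second term by
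$$\|\xi\|_2(\mathbb E|\Xi|^4)^{1/4}(\mathbb E\Lambda^{-2})^{1/4}\le C\sqrt b\|\xi\|_2.$$
Thus $c/\sqrt b\le C\sqrt b\|\xi\|_2$. □

*Proof of Theorem 3.2.* **Lower bound.** Take a control with $\|A_{t_1}\|\le1/4$, and write $\mathcal J=\mathcal J_{h_\star}(\psi,t_1)$. By (1) and (2),
$$\dot A_t+I=-\mathbb E[(A_t\psi_t-\bar h_\star)\mathbf s^\top].$$
Since $\|\mathbf s\|_2\le C\sqrt b$, we obtain $\|A_t-(1-t)I\|\le C\sqrt{\mathcal J}$ for $t\le t_1$.

We may assume that $\mathcal J$ is below a small constant, since otherwise the claim is immediate. Then $t_1\ge1/2$, and $(1-t)A_t^{-1}=I+O(\sqrt{\mathcal J})$ for $t\le1/2$. Lemma D.1 gives
$$\frac cb\le\|(1-t)\psi_t-\bar h_\star\|_2\le C\|A_t\psi_t-\bar h_\star\|_2+C\sqrt{\mathcal J/b}.$$
Squaring and integrating over $[0,1/2]$ gives $c/b^2\le C\mathcal J/b$. Hence $\mathcal V_b(h_\star)\ge c/b$, and Theorem 3.1 applies.

**Upper bound.** The sample Hessian at $x_\star$ has the form $\alpha(y_0)I+\beta(y_0)uu^\top$, with $u=\pi y/|\pi y|$. It is integrable with mean $H$. For the intrinsic mean, this uses that squared distance lies in $W^{2,1}$ when $d\ge2$.

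The means obtainable with bounded $\alpha,\beta$ form a finite-dimensional linear space. Its closure contains $H$ by truncation, so it contains $H$. Let $\mathcal H(y)$ be such a bounded statistic with mean $H$.

Fix $0<\mu\le\lambda_{\min}(H)/2$ and apply $\chi(\lambda)=1/\max(\lambda,\mu)$ to symmetric matrices spectrally. This map is bounded, equivariant and Lipschitz in Frobenius norm. The statistic $\psi=\chi(\bar{\mathcal H})\bar g$ lies in $\mathcal E_b$, and fourth moments give $\|\psi-\bar h_\star\|_2\le C/b$. Therefore
$$M:=\mathbb E[\psi\mathbf s^\top]=I+O(b^{-1/2}).$$

Take $b$ large enough that $\|M-I\|\le1/4$. Use $\psi_t=\psi/(1-t)$ up to a time $t_1<1$ and zero afterward. For $t\le t_1$,
$$A_t=(1-t)^M,\qquad A_t\psi_t=(1-t)^{M-I}\psi,$$
$$\|(1-t)^{M-I}-I\|\le Cb^{-1/2}|\log(1-t)|(1-t)^{-1/4}.$$
The function of $t$ on the right is square-integrable. Hence $\mathcal J_{h_\star}(\psi,1)\le C/b+C(1-t_1)$ and $\|A_1\|\le(1-t_1)^{3/4}$. Apply Lemma C.2 and let $t_1\to1$.

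For the finitely many remaining $b$, (12) and Minkowski's inequality give a finite bound. If $H$ is scalar, use $\psi=\bar h_\star\in\mathcal E_b$. Then $M=I$ and the cost tends to zero. □

## E PROOFS FOR THE TWO REMEDIES

*Proof of Proposition 3.3(i).* Run the construction of Lemma C.2 with warm-up fraction $\delta$ and $\psi_t=\kappa\bar g$. Maintain the recursive geodesic average of $x_{T_0},\dots,x_{T-1}$ as a second point.

Its $n$th update agrees in the coordinates $\pi$ with the arithmetic update, up to $O(n^{-1}\max|z_m|^2)$. Its projection therefore differs from the arithmetic mean $\bar z$ by $O_{\mathbb P}(1/T)$. Summing (10) gives
$$\bar z=\frac1{T'}\sum_{m>T_0}\bar h_\star(\mathbf Y_m)+(\kappa H)^{-1}(z_{T_0}-z_T)+o_{\mathbb P}(T^{-1/2}).$$
By (11), with $A_t=e^{-\kappa tH}$, the efficiency gap is $O(\delta+\kappa^{-2}\delta^{-1}+\kappa^{-1})$. Take $\kappa=1/\delta$ and let $\delta\to0$. □

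*Proof of Proposition 3.3(ii).* Use $\lfloor\sqrt{b_m}\rfloor$ observations to form a mean sample Hessian $\widehat H_m$ at $x_{m-1}$. Use the rest to form a mean negative gradient $\widehat g_m$. Run the recursion of Lemma C.1 with $v_m=\chi(\widehat H_m)\widehat g_m$ and $\tau_0=\log T$, where $\chi$ is as in Section D. Set $v_m=0$ if $b_m=1$.

Since $p$ is bounded, the sample Hessians are uniformly integrable over $x$. Thus $\chi(\widehat H_m)-\chi(\nabla^2f(x_{m-1}))\to0$ in conditional $L^2$, uniformly in $x_{m-1}$. Near $x_\star$, independence of the two subsamples gives
$$\pi v_m+z_{m-1}=\bar h_\star(\mathbf Y_m)+r_m+\xi_m,$$
where $r_m$ is predictable and $\xi_m$ is a martingale difference. With $z=z_{m-1}$, they satisfy
$$|r_m|\le C(|z|+\epsilon_m)|z|,\qquad \mathbb E[|\xi_m|^2\mid\text{past}]\le C|z|^2+\frac{\epsilon_m+\vartheta(|z|)}{b_m}.$$
Here $\epsilon_m\to0$, and $\vartheta$ is bounded with $\vartheta(r)\to0$ as $r\to0$.

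Dominated convergence gives $\sum_m\gamma_m^2\to0$ as $T\to\infty$. Any fixed number of initial rounds moves the point by $o(1)$, after which Lemma C.1 applies. Exit therefore has probability $o(1)$. Before exit,
$$\tau_mz_m-\tau_{m-1}z_{m-1}=b_m\{\bar h_\star(\mathbf Y_m)+r_m+\xi_m\}+O(b_m\gamma_m|v_m|^2).$$

For the stopped process, the bound on $\omega_m$ gives
$$\sum b_m\mathbb E|r_m|=o(\sqrt N),\qquad \sum b_m^2\mathbb E|\xi_m|^2=o(N),\qquad \sum b_m\gamma_m\mathbb E|v_m|^2=O(\log N).$$
These follow from $\sum b_m\omega_{m-1}=O(\log N)$, $\sum b_m\epsilon_m\sqrt{\omega_{m-1}}=o(\sqrt N)$, $\sum b_m^2\omega_{m-1}\le CN\max_m\gamma_m$, and $\omega_m\to0$ uniformly on $\tau_m\ge\tau_0^2$.

Telescoping yields $\tau_Tz_T=\sum_ih_\star(Y_i)+o_{\mathbb P}(\sqrt N)$. Since $\tau_T=N+\log T$, the claim follows. □

## F PROOF FOR PRINCIPAL DIRECTIONS

*Proof of Theorem 4.1.* Here $g_j=y_0y_j$ and $s_j=2\lambda_jy_0y_j$. The density is invariant under every coordinate sign change. Hence $S=\operatorname{diag}(S_j)$, and (1) gives $H=\operatorname{diag}(H_j)$ with $H_j=2\lambda_jS_j>0$. This verifies Assumption 2.1. Also $\mathbb Es_j^2=H_j^2/S_j$.

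For $\psi\in\mathcal E_b$, the matrix $\mathbb E[\psi\mathbf s^\top]$ commutes with all sign changes and is therefore diagonal. Thus every control has $A_t=\operatorname{diag}(\alpha_j(t))$ with $\alpha_j>0$.

Under uniform measure, all coordinates of an equivariant statistic have the same second moment. Since $\max p/\min p\le e^\epsilon$, for all $j,k$,
$$\|\psi_j\|_2^2\ge e^{-b\epsilon}\|\psi_k\|_2^2,\qquad S_j\le e^\epsilon S_k.\tag{13}$$

Define $u_0=0$ and $\dot u_t=\sqrt b\max_j\|\psi_{t,j}\|_2/\sqrt{S_j}$. Cauchy–Schwarz in (2) gives $|\dot\alpha_j|/\alpha_j\le H_j\dot u_t$, so $\alpha_j\ge e^{-H_ju_t}$. By (13),
$$b\,\mathbb E|A_t\psi_t|_Q^2\ge e^{-(b+1)\epsilon}\,\dot u_t^2\sum_jQ_{jj}S_je^{-2H_ju_t}.$$
Since $t_1\le1$, Cauchy–Schwarz in time gives
$$\mathcal J_0(\psi,t_1)\ge e^{-(b+1)\epsilon}\Big\{\int_0^{u_{t_1}}\Big(\sum_jQ_{jj}S_je^{-2H_ju}\Big)^{1/2}du\Big\}^2.$$
The constraint $\|A_{t_1}\|\le\delta$ forces $u_{t_1}\ge\log(1/\delta)/\min_jH_j$. Letting $\delta\to0$ proves the first inequality in (3). The second is (12). The third follows from $\mathcal L\le\sum_j\sqrt{Q_{jj}S_j}/H_j$ and Cauchy–Schwarz.

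For (i), $\operatorname{tr}(Q\Sigma)=d$ and $\mathcal L=\int_0^\infty(\sum_jH_j^2e^{-2H_ju})^{1/2}du$. Fix $\kappa\in(0,1)$. By (13), $H_{j+1}/H_j\to0$ as $\epsilon\to0$, so the intervals $[\kappa/H_j,1/(\kappa H_j)]$ are eventually disjoint. Keeping the $j$th term on the $j$th interval gives $\mathcal L\ge d(e^{-\kappa}-e^{-1/\kappa})$. Let $\epsilon\to0$ and then $\kappa\to0$, and apply (3).

For (ii), take $\epsilon=1/b$, so that $e^{-(b+1)\epsilon}\ge e^{-2}$. By (13), $S_j\asymp S_1$ and $H_j\asymp H_1\sqrt j$ with absolute constants. Hence
$$\operatorname{tr}\Sigma\le CS_1H_1^{-2}\log d.$$
Substitute $v=H_1u$ in the length integral. For $v\in[d^{-1/2},1]$, keep the terms with $j\le v^{-2}$. This gives
$$\mathcal L\ge c\frac{\sqrt{S_1}}{H_1}\int_{d^{-1/2}}^1\frac{dv}{v}=\frac c2\frac{\sqrt{S_1}}{H_1}\log d.$$
Combining these estimates with (3) completes the proof. □
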